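# Slow and Fast Learning of Hierarchies in the Lorentz Model: Riemannian SGD Learns a Star, Annealed SGD Learns the Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic space contains every tree with arbitrarily low distortion. A basic open question is whether gradient descent finds such embeddings, and in how many steps. Recent work approaches this through the speed at which training can increase hyperbolic norms. We prove that fast norm growth is not enough. From a random initialization, Riemannian stochastic gradient descent with bounded updates on the stress of a complete tree of depth $h$ forms a star of distortion $\Omega(h)$, and remains there for $e^{\Omega(h)}$ steps. This holds in every dimension, and even for paths. The proof shows that training expands volume so quickly that it scatters the directions of the points, which then freeze. We also give a stochastic gradient method that avoids this failure. It embeds every tree with $n$ nodes and depth $h$ with distortion $1+\varepsilon$ in $\mathcal O(h\ln n/\varepsilon)$ epochs, already in the hyperbolic plane.

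## 1. Introduction

The case for hyperbolic representation learning rests on the fact that trees embed in hyperbolic space with distortion close to one. The known guarantees are for direct constructions (Sarkar, 2011; Sala et al., 2018; van Spengler & Mettes, 2025). Learned representations come instead from gradient methods, most classically from Riemannian stochastic gradient descent (RSGD) started near the origin (Bonnabel, 2013; Nickel & Kiela, 2017).

Van der Klis et al. (2026) asked how many gradient steps it takes to embed a hierarchy of depth $h$. They showed that the Lorentz layer of Chen et al. (2022) needs exponentially many bounded updates, because its hyperbolic norms grow logarithmically. They proposed a new layer and stated that it can learn a low-distortion embedding in $\mathcal O(h)$ updates. Their argument shows that its norms can grow linearly, but it does not analyse a loss or the distortion reached. The question of what training actually learns remains open.

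Experiments suggest that directions are the difficulty. Nickel and Kiela (2017) use a burn-in phase to improve the angular layout. Mishne et al. (2023) obtain better tree embeddings from a Euclidean parametrization than from RSGD, and Cohen (2026) reports large gains from training directions and magnitudes separately. On the theoretical side, Li et al. (2026) analyse radial and angular motion for classification losses under which the points move independently. Curvature also gives lower bounds for geodesically convex optimization (Hamilton & Moitra, 2021; Criscitiello & Boumal, 2022; Criscitiello, 2026), but these are linear in the radius. We know of no earlier exponential lower bound for RSGD on tree embedding, and of no gradient method with a global distortion guarantee for all trees.

This paper contributes both:

1. **An exponential lower bound.** RSGD increases hyperbolic norms linearly, yet on a broad class of trees it learns a star and keeps it for exponentially many steps. Up to a constant factor, its distortion is as bad as that of placing all nodes at equal distances (Theorem 3.2).
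2. **A global convergence guarantee.** SGD in horospherical coordinates, with capped steps and geometrically decaying learning rate and noise, learns every tree with sufficiently long edges. The number of epochs is linear in the diameter (Theorem 4.2).
3. **A separation.** On the same trees of diameter $R$, the first method needs $e^{\Omega(R)}$ steps and the second needs $\mathcal O(R)$ epochs.

## 2. Preliminaries

We fix the curvature at $-1$, since changing it amounts to rescaling the tree. For $D\ge2$, the Lorentz model is
$$\mathbb L^D=\{\mathbf x\in\mathbb R^{D+1}:\mathbf x\circ\mathbf x=-1,\ x_1>0\},\qquad \mathbf x\circ\mathbf y=-x_1y_1+\overline{\mathbf x}^\top\overline{\mathbf y}.$$
Its distance is $d(\mathbf x,\mathbf y)=\operatorname{arccosh}(-\mathbf x\circ\mathbf y)$ and its origin is $\mathbf o=(1,0,\dots,0)$. We write $\operatorname{Exp}$ and $\operatorname{Log}$ for the exponential and logarithmic maps, and put $q=D-1$. Appendix A lists the geometric facts we need.

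A tree has $n\ge2$ nodes, path distances $T_{ij}$ and diameter $R=\max T_{ij}$. An embedding assigns to node $i$ a point $\mathbf x_i=(\cosh r_i,\sinh r_i\,\mathbf u_i)$ with *hyperbolic norm* $r_i$ and unit *direction* $\mathbf u_i$. With $d_{ij}=d(\mathbf x_i,\mathbf x_j)$, its *distortion* is
$$\max_{i\ne j}\frac{d_{ij}}{T_{ij}}\Big/\min_{i\ne j}\frac{d_{ij}}{T_{ij}}.$$
If all edges have length $\tau$, a configuration with all $d_{ij}$ equal has distortion $R/\tau$.

## 3. Pathology in Riemannian Gradient Descent

The standard objective for fitting distances is the weighted *stress*
$$\mathcal S=\frac1{2n}\sum_{i<j}\omega_{ij}(d_{ij}-T_{ij})^2 .$$
Common weights are $\omega_{ij}=(R/T_{ij})^p$, where $p=0$ measures absolute error and $p=2$ relative error.

Let $\mathbf n_{ij}=-\operatorname{Log}_{\mathbf x_i}(\mathbf x_j)/d_{ij}$, with $\mathbf n_{ij}=\mathbf 0$ if the points coincide. Step $k=0,1,\dots$ of RSGD is
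$$\mathbf x_i\leftarrow\operatorname{Exp}_{\mathbf x_i}(\mathbf v_i),\qquad \mathbf v_i=\sum_{j\neq i}c^{(k)}_{ij}(T_{ij}-d_{ij})\,\mathbf n_{ij}.\tag{1}$$
The symmetric nonnegative arrays $c^{(k)}$ describe the batches. They are independent of each other and of the initialization, and $\mathbb E\,c^{(k)}_{ij}=\eta_k\omega_{ij}/n$ for a deterministic learning rate schedule $\eta_k$. This covers full gradients, mini-batches and single sampled pairs.

We call the method *$a$-bounded* if always $R\sum_jc^{(k)}_{ij}\le a$. Residuals are of order $R$, so this says that a step moves a point by $\mathcal O(a)$. It is the Riemannian counterpart of the bounded updates of van der Klis et al. (2026).

The intuition for the pathology is as follows. At first almost all pairs are too close, so the points repel each other and leave the origin in scattered directions. At norm $r$, a bounded step turns a direction by only $\mathcal O(e^{-r})$, so the directions freeze. Distances then satisfy $d_{ij}\approx r_i+r_j$, as in a star, and the norms approach the values
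$$L_i=\bar T_i-\tfrac12\bar T,\qquad \bar T_i=\frac1n\sum_jT_{ij},\qquad \bar T=\frac1n\sum_i\bar T_i .$$
Here $L_i$ is the expected distance from node $i$ to the path between two random nodes. If it is large, node $i$ does not come back to the region where it could turn. The next definition asks that this be the case for most nodes.

**Definition 3.1.** A tree with weights $\omega_{ij}\ge1$ is *$(\gamma,B,\alpha)$-spread* if $\frac1n\sum_{j\ne i}\omega_{ij}\le B$ for every $i$, and all but at most $\alpha n$ nodes are *regular*, meaning that
$$L_i\ge\gamma R\qquad\text{and}\qquad\frac1n\sum_{j\ne i}(\omega_{ij}-1)\le\alpha .$$

**Theorem 3.2.** *For every $\gamma\in(0,1]$ and $B\ge1$ there are $\alpha,a,C>0$ with the following property. Let $D\ge2$, let $\sigma,\beta\in(0,1]$, and put $K=2\ln(e/(\sigma\beta))$. Take a $(\gamma,B,\alpha)$-spread tree with edges of length $\tau$, with $R\ge CK$ and $C\le n\le e^{BR}$. Start $a$-bounded RSGD from independent uniform points in the ball of radius $\sigma$ around $\mathbf o$. With probability at least $1-\beta$, at every step $k\le e^{\gamma R/16}$:*

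1. *at least 99% of all pairs satisfy $r_i+r_j-CK\le d_{ij}\le r_i+r_j$;*
2. *either the mean hyperbolic norm is at most $CK$, or the distortion is at least $\frac{\gamma}{328B^2}\cdot\frac R\tau$.*

*Proof.* See Appendix B.1. ∎

The constants do not depend on the dimension. In the first alternative of part 2, most points are still within a distance of the origin that does not depend on the tree. The theorem applies to the most basic hierarchies.

**Corollary 3.3.** *Fix $m\ge2$, $p\ge0$, $\tau_0>0$, $\sigma$ and $\beta$. There is $a>0$ such that, for all large $h$ and all $\tau\ge\tau_0$, the conclusions of Theorem 3.2 hold with distortion $\Omega(h)$*

- *for $e^{\tau h/24}$ steps on the complete $m$-ary tree of depth $h$, with $\omega_{ij}=(R/T_{ij})^p$;*
- *for $e^{\tau h/192}$ steps on the path with $h$ edges, with $\omega_{ij}=1$.*

*If $D$ is also fixed, then on the $m$-ary tree the distortion is $\Omega(h)$ at every one of these steps.*

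*Proof.* See Appendix B.2. ∎

A successful method must therefore be able to turn points that are already far from the origin.

## 4. Methodology

We keep the idea of van der Klis et al. (2026) that a weight vector should be scaled by the exponential of a bias. A small change of the weights can then be a very long hyperbolic move. We shrink these changes geometrically, so that the hierarchy is resolved from coarse to fine.

### 4.1 Deriving the Training Procedure

Choose any node as the root and call it $0$. The training set $E$ is any set of pairs that contains all ancestor–descendant pairs. If $E$ contains all pairs, the method uses nothing about the tree except its distances. An *epoch* is $|E|$ pair updates. For a failure probability $\beta\in(0,1]$, put $P=200n^3/\beta$.

#### Step 1: Coordinates

Node $i$ has weights $\mathbf w_i\in\mathbb R^{q}$ and a bias $b_i\in\mathbb R$, all initially zero. They are the horospherical coordinates of
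$$\mathbf x_i=\Big(\cosh b_i+\tfrac12e^{b_i}\|\mathbf w_i\|^2,\ \ \sinh b_i-\tfrac12e^{b_i}\|\mathbf w_i\|^2,\ \ e^{b_i}\mathbf w_i\Big)\in\mathbb L^D .$$
Expanding the Lorentz product gives
$$4\sinh^2\frac{d_{ij}}2=4\sinh^2\frac{b_i-b_j}2+e^{b_i+b_j}\|\mathbf w_i-\mathbf w_j\|^2.\tag{2}$$

#### Step 2: Biases from Distances to the Root

While the weights are zero, $d_{0i}=|b_i-b_0|$. We take $\lceil R\rceil$ gradient steps on $\frac12(b_i-T_{0i})^2$, with learning rate one and clipping at one. This gives $b_i=T_{0i}$. The biases then stay fixed.

#### Step 3: Weights from Pairs

For a pair we use the squared relative error of the Lorentzian distance $2\sinh(d/2)$ (Law et al., 2019):
$$\ell_{ij}=(z_{ij}-1)^2,\qquad z_{ij}=\frac{\sinh(d_{ij}/2)}{\sinh(T_{ij}/2)} .$$
Its gradient is a positive multiple of the gradient of the corresponding stress term. We use learning rate $\delta^2$, capped by the stochastic Polyak step (Loizou et al., 2021):
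$$(\mathbf w_i,\mathbf w_j)\leftarrow(\mathbf w_i,\mathbf w_j)-\min\Big(\delta^2,\frac{\ell_{ij}}{\|\nabla\ell_{ij}\|^2}\Big)\nabla\ell_{ij}.\tag{3}$$
The gradient is taken in $(\mathbf w_i,\mathbf w_j)$. The update is skipped if $\mathbf w_i=\mathbf w_j$ or $\ell_{ij}=0$.

For a node $v$ put $\lambda_v=e^{-T_{0v}}$. If $u$ is the lowest common ancestor of $i$ and $j$, then (2) reads
$$z_{ij}^2=z_0^2+\frac{s^2}{\rho^2},\qquad s=\|\mathbf w_i-\mathbf w_j\|,\qquad\rho=\lambda_u(1-e^{-T_{ij}}),\qquad z_0=\frac{\sinh(|b_i-b_j|/2)}{\sinh(T_{ij}/2)}\le1.\tag{4}$$

**Proposition 4.1.** *Update (3) subtracts $\mu(\mathbf w_i-\mathbf w_j)$ from $\mathbf w_i$ and adds it to $\mathbf w_j$, where:*

1. *either $0\le\mu\le1/4$, or the whole update has norm at most $\delta$;*
2. *$|\mu|s\le2\delta^2\max(\rho,s)/\rho^2$;*
3. *if $\rho\le\delta$ and $s\ge2\delta$, then $1/8\le\mu\le1/4$.*

*Proof.* See Appendix B.3. ∎

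So pairs that branch at a scale finer than $\delta$ are pulled together strongly, and pairs that branch at a much coarser scale barely interact.

#### Step 4: Annealing

In round $k=0,\dots,\lceil R/\ln2\rceil$, set $\delta_k=2^{-k}/P$. Apply (3) with $\delta=\delta_k$ to $M=14|E|$ independent uniform pairs from $E$. Then add $\delta_k\boldsymbol\xi_{i,k}$ to every $\mathbf w_i$, where the $\boldsymbol\xi_{i,k}$ are independent and uniform in the unit ball.

Capped pair updates with exponential decay are a known heuristic in graph drawing (Zheng et al., 2019), including hyperbolic drawing (Miller et al., 2022). The noise scales with the square root of the learning rate, as in Welling and Teh (2011).

### 4.2 Resolving the Pathology

**Theorem 4.2.** *Let $D\ge2$, and take any tree whose edges all have length at least $6\ln P$. Steps 1–4 use $\mathcal O(R)$ epochs, and no update moves a bias or a weight vector by more than one. With probability at least $1-\beta$, the final embedding satisfies*
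$$|d_{ij}-T_{ij}|\le9\ln P$$
*for all pairs, including those outside $E$.*

*In particular, let $\varepsilon\in(0,1]$ and give the edges of any tree of depth $h$ the length $\tau=27\ln P/\varepsilon$. With the same probability, the distortion is at most $1+\varepsilon$ after $\mathcal O(h\ln(n/\beta)/\varepsilon)$ epochs.*

*Proof.* See Appendix B.4. ∎

At each level of the tree, the proof shows that subtrees contract while their centroids stay apart. The contraction is a gossip estimate (Boyd et al., 2006). Arora et al. (2018) used a similar two-part argument for a single level of clusters in t-SNE.

The two theorems apply to the same instances. For example, fix $\varepsilon$ and $\beta$ and take the path with $h$ edges of the length above. Our method makes $\mathcal O(h^3\ln h)$ pair updates in total, whereas bounded RSGD needs $e^{\Omega(h\ln h)}$ steps to fit the same distances.

## 5. Conclusion

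The time needed to learn a hierarchy depends on directions as well as on norms. RSGD has linear norm growth, but it fixes the directions before it has learned the tree. Annealing in horospherical coordinates fixes them one level at a time and learns the tree in linearly many epochs.

The results have limits. The lower bound concerns stress objectives, fixed curvature and bounded non-adaptive steps. It does not cover ranking losses, Riemannian Adam or learned curvature. The upper bound changes the pair loss as well as the coordinates, and it assumes exact arithmetic. Both concern freely trained embeddings. Extending them to the outputs of deep networks is open.

## Impact Statement

This work is theoretical and reports no experiments. We foresee no specific societal risk.

## Appendix A. Geometric Facts in the Lorentz Model

These facts follow from convexity of the distance and from the Jacobi fields of constant curvature (Bridson & Haefliger, 1999; Lee, 2018).

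**(G1) Polar coordinates.** The metric is $dr^2+\sinh^2r\,d\mathbf u^2$. Hence a path of length $s\le1$ that starts at norm $r\ge2$ turns the direction by at most $10se^{-r}$. We normalize volume as $\sinh^qr\,dr\,d\mathbf u$, where $d\mathbf u$ is the uniform probability measure. A cap of angular radius $\vartheta$ has measure at most $\vartheta^q$, because $\int_0^\vartheta\sin^{q-1}\le\vartheta^q/q$ and $\int_0^\pi\sin^{q-1}\ge2/q$.

**(G2) Law of cosines.** If $\mathbf u_i$ and $\mathbf u_j$ make an angle $\vartheta$, then
$$\cosh d_{ij}=\cos^2(\vartheta/2)\cosh(r_i-r_j)+\sin^2(\vartheta/2)\cosh(r_i+r_j).$$
Hence $d_{ij}\ge r_i+r_j-\ln(2\pi^2/\vartheta^2)$.

**(G3) Convexity.** The distance is jointly geodesically convex. Let $\mathbf e_i$ be the outward radial unit vector at $\mathbf x_i$. The gradient inequalities for $d(\mathbf o,\cdot)$ and $d(\cdot,\mathbf x_j)$ give
$$\langle\mathbf e_i,\operatorname{Log}_{\mathbf x_i}\mathbf x_j\rangle\le r_j-r_i,\qquad\langle\mathbf e_i,\mathbf n_{ij}\rangle\ge(d_{ij}-r_j)/r_i .$$
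If $r_i\ge2$ and $\|\mathbf v\|\le1$, a step along $\mathbf v$ changes $r_i$ by $\langle\mathbf e_i,\mathbf v\rangle$, up to an error of at most $\|\mathbf v\|^2$.

**(G4) Hessians.** Off the diagonal of $\mathbb L^D\times\mathbb L^D$, the Hessian of $d$ has the eigenvalues $\tanh(d/2)$ and $\coth(d/2)$, each $q$ times, and zero twice. The function $d^2/2$ is smooth, and its Hessian is at most $(2+d)\mathbf I$. In one argument alone, the Hessian of $d^2/2$ is at least $\mathbf I$.

**(G5) Jacobian of a step.** Let $f$ be a function on $(\mathbb L^D)^n$ with gradient $(\mathbf v_i)$ and Hessian $\mathbf H$. Up to parallel transport, the differential of $X\mapsto\operatorname{Exp}_X(\operatorname{grad}f)$ is $\mathbf J_0+\mathbf J_1\mathbf H$. In factor $i$, both $\mathbf J_0$ and $\mathbf J_1$ are the identity along $\mathbf v_i$. Orthogonally to $\mathbf v_i$, they are $\cosh\|\mathbf v_i\|$ and $\sinh\|\mathbf v_i\|/\|\mathbf v_i\|$ respectively. Thus $\mathbf J_1\succeq\mathbf I$ and $\mathbf J_1^{-1}\mathbf J_0\succeq\mathbf I$. If $\mathbf I+\mathbf H\succ0$, the Jacobian determinant is therefore at least $\det(\mathbf I+\mathbf H)$.

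## Appendix B. Proofs

### B.1 Proof of Theorem 3.2

We choose $\alpha$, an auxiliary constant $\theta$, and $a$, in this order. Each is sufficiently small in terms of $\gamma$, $B$ and the earlier ones. Finally $C$ is chosen sufficiently large. In this proof, the constants in $\mathcal O(\cdot)$ depend only on $B$. "At step $k$" means after $k$ updates, and $\mathbb E_k$ conditions on the history up to then.

Put $k_{\max}=e^{\gamma R/16}$ and
$$\zeta_k=R\eta_k,\qquad t_k=\sum_{l<k}\zeta_l,\qquad A_i^{(k)}=R\sum_jc_{ij}^{(k)},\qquad W_i^{(k)}=\sum_jc_{ij}^{(k)}T_{ij}.$$
Then $W_i^{(k)}\le A_i^{(k)}\le a$ and $\zeta_k/2\le\mathbb EA_i^{(k)}\le B\zeta_k$. In particular $\zeta_k\le2a$.

Steps after $k_{\max}$ do not affect the claim, so we may assume $t_k\to\infty$. Let $k_*$ be the first step with $t_k\ge K/\theta$, and put
$$\Lambda=t_{k_*}\in[K/\theta,\,2K/\theta],\qquad g=\alpha\gamma\Lambda .$$
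By the order of the constants, $g\ge5$, and $\Lambda/R$ is as small as we need.

We also fix $\lfloor n/2\rfloor$ disjoint *matched* pairs with $T_{ij}\le2\tau$. To find them, pair a deepest leaf with a sibling if it has one and with its parent otherwise, delete both, and repeat.

**Sampling noise.** To node $i$ we attach three sequences $Y_l$: the values $A_i^{(l)}$, the values $W_i^{(l)}$, and the change of $r_i$ in update $l$. The last is set to zero if some norm exceeds $10BR$ at step $l$. Otherwise $|T_{ij}-d_{ij}|\le20BR$, so all three satisfy $|Y_l|\le20BA_i^{(l)}$.

The *deviation* of a sequence on $[k,k')$ is $|\sum_{k\le l<k'}(Y_l-\mathbb E_lY_l)|$. A sequence is *steady* if its deviation on $[0,k')$ is at most $2\theta t_{k'}$ for all $k'\ge k_*$. A node is steady if its three sequences are.

**Lemma B.1.** *With probability at least $1-\beta/2$:*

*(a) each of these sequences has deviation at most $\theta(t_{k'}-t_k)+\theta R/8$ on every interval $[k,k')$ with $k\le k_{\max}$;*

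*(b) all but at most $\alpha n$ nodes are steady, and so are the two ends of a fixed longest path and the sequence $\frac1n\sum_iA_i^{(l)}$.*

*Proof.* Each sequence, including the averaged one, has $|Y_l|\le20Ba$ and $\mathbb E_lY_l^2\le400B^3a\zeta_l$. Put $\lambda=a^{-1/2}$. For small $a$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E_l\exp\big(\lambda[\pm(Y_l-\mathbb E_lY_l)-\theta\zeta_l]\big)\le1 .$$
Fix $k$ and $y>0$. By the maximal inequality for nonnegative supermartingales, the deviation on $[k,k')$ is at most $\theta(t_{k'}-t_k)+y$ for all $k'$, except with probability $2e^{-\lambda y}$.

For (a), take $y=\theta R/8$. Since $n\le e^{BR}$, a union bound gives failure probability at most $12e^{(B+1)R-\lambda\theta R/8}\le12e^{-R}\le\beta/10$.

For (b), take $k=0$ and $y=K\le\theta\Lambda$. A given node fails to be steady with probability at most $6e^{-\lambda K}\le\alpha\beta/10$, and the same bound holds for the averaged sequence. Markov's inequality and a union bound finish the proof. ∎

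**The points scatter.** Put $A_i=\sum_{k<k_*}A_i^{(k)}$ and $W_i=\sum_{k<k_*}W_i^{(k)}$. On the event of Lemma B.1,
$$\max_iA_i\le\theta R/4,\qquad\frac1n\sum_iA_i\le2B\Lambda.\tag{5}$$
This condition involves only the arrays $c^{(k)}$, which are independent of the initialization.

**Lemma B.2.** *Fix arrays that satisfy (5). Then $r_i\le1+A_i$ up to step $k_*$. With probability at least $1-\beta/2$ over the initialization, the following hold at step $k_*$:*

*(a) fewer than $\alpha n$ nodes have $r_i<W_i-g$;*

*(b) every node has fewer than $\alpha n$ other nodes within angle $e^{-g}$;*

*(c) fewer than $\alpha n$ matched pairs make an angle of at most $e^{-g}$.*

*Proof.* Let $\Omega$ be the geodesically convex set of configurations whose norms are all at most $1+\theta R/4$. On $\Omega$ we have $2+d_{ij}\le\theta R$, and so $|T_{ij}-d_{ij}|\le\min(R,T_{ij}+\theta R)$. By induction, up to step $k_*$ the configuration stays in $\Omega$ and
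$$r_i\le1+A_i,\qquad r_i\le\hat r_i:=1+W_i+\theta A_i .$$

Update $k<k_*$ is the map $\Phi(X)=\operatorname{Exp}_X(\operatorname{grad}(F-G))$, where
$$F=\sum_{i<j}c^{(k)}_{ij}T_{ij}d_{ij},\qquad G=\frac12\sum_{i<j}c^{(k)}_{ij}d_{ij}^2 .$$
We study it on $\Omega$, outside the null set where two points coincide.

*The map expands volume.* Let $\boldsymbol\Pi_i$ be the projection onto factor $i$. Obtain $\mathbf Q_{ij}$ from the Hessian of $d_{ij}$ by lowering the eigenvalue $\coth(d_{ij}/2)$ to $2-\tanh(d_{ij}/2)$. Then $0\preceq\mathbf Q_{ij}\preceq2(\boldsymbol\Pi_i+\boldsymbol\Pi_j)$ and $\operatorname{tr}\mathbf Q_{ij}=2q$. By (G4),
$$\operatorname{Hess}F\succeq\mathbf H_+:=\sum_{i<j}c^{(k)}_{ij}T_{ij}\mathbf Q_{ij},\qquad\operatorname{Hess}G\preceq\mathbf H_-:=\theta\sum_iA_i^{(k)}\boldsymbol\Pi_i .$$
Both $\mathbf H_+$ and $\mathbf H_-$ lie between $0$ and $2a\mathbf I$. Their traces are $q\sum_iW_i^{(k)}$ and $D\theta\sum_iA_i^{(k)}$. Using (G5), the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $D\le2q$, we get
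$$\ln\det\mathrm d\Phi\ \ge\ \operatorname{tr}(\mathbf H_+-\mathbf H_-)-2a\operatorname{tr}(\mathbf H_++\mathbf H_-)\ \ge\ q\sum_i\big(W_i^{(k)}-6\theta A_i^{(k)}\big).\tag{6}$$

*The map is injective.* If $\Phi(X)=(\mathbf y_i)$, then $X$ is a critical point of $\frac12\sum_id(\mathbf x_i,\mathbf y_i)^2+F-G$. This function is strictly convex on $\Omega$, because $F$ is convex and $\operatorname{Hess}G\preceq2a\mathbf I$. So $X$ is its unique minimizer.

*Comparison with independent points.* The initial density is at most $((q+1)\sigma^{-q-1})^n\le e^{q(K-1)n}$. By injectivity and change of variables, each update divides this bound by the exponential of the right side of (6).

Let $\pi$ be the law under which the directions $\mathbf u_i$ are uniform and the deficits $y_i=\hat r_i-r_i$ are exponential with rate $q$, all independent. We have $\sinh^qr_i\le e^{q\hat r_i}\cdot qe^{-qy_i}$. Multiplying this with the density bound cancels the terms $W_i$. So any event $\mathcal E$ about the configuration at step $k_*$ satisfies
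$$\Pr(\mathcal E)\le\exp\Big(qKn+7q\theta\sum_iA_i\Big)\pi(\mathcal E)\le e^{15B\theta\Lambda qn}\,\pi(\mathcal E).$$

Under $\pi$, a deficit exceeds $g$ with probability $e^{-qg}$. By (G1), a direction lies within angle $e^{-g}$ of a given one with probability at most $e^{-qg}$. Take a union bound over subsets, and in (b) also over the central node. This bounds the $\pi$-probability that (a), (b) or (c) fails by $(n+2)2^ne^{-qg\alpha n}$. For $\theta\le\alpha^2\gamma/(20B)$, the true probability is at most
$$8^n\exp\big(qn\Lambda(15B\theta-\alpha^2\gamma)\big)\le(8e^{-5K})^n\le\beta/2.\qquad∎$$

**The directions freeze.** From now on we assume the conclusions of both lemmas, which hold together with probability at least $1-\beta$. The rest of the argument is deterministic.

Call a node *good* if it is regular, steady, and has $r_i\ge W_i-g$ at step $k_*$. At most $3\alpha n$ nodes are not good. A regular node has $\mathbb EW_i\ge\Lambda\bar T_i/R\ge\gamma\Lambda$. A good node therefore has $r_i\ge(\gamma-2\theta)\Lambda-g\ge\frac34\gamma\Lambda$ at step $k_*$.

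Call two good nodes *separated* if their angle at step $k_*$ exceeds $e^{-g}$. Put $\bar r=\frac1n\sum_ir_i$ and $f_k=\min(\gamma t_k/2,\gamma R/8)$.

**Lemma B.3.** *At every step $k_*\le k\le k_{\max}$:*

*(I1) $r_i\le10BR$ for all $i$;*

*(I2) $\bar r\le\bar T/2+\gamma R/8$;*

*(I3) $r_i\ge f_k$ for all good $i$.*

*Moreover, at these steps every separated pair satisfies*
$$r_i+r_j-3g\le d_{ij}\le r_i+r_j.\tag{7}$$

*Proof.* At step $k_*$ all norms are at most $1+\theta R/4$, and (I1)–(I3) hold. Suppose they hold at all steps from $k_*$ to $k$. We prove (7) at these steps, and then (I1)–(I3) at step $k+1$ if $k+1\le k_{\max}$.

*Angles.* By (I1), update $l\le k$ moves node $i$ by at most $20BA_i^{(l)}\le1$. For $k_*\le l\le k+1$, a steady node has thus travelled at most $40B^2t_l$ by step $l$. Apply (G1) and (I3), and group the updates by the integer part $s$ of $t_l-\Lambda$. Since step $k_*$, a good node has turned by at most
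$$400B^2\sum_{s\ge0}(\Lambda+s+2)e^{-\gamma(\Lambda+s)/2}+10k_{\max}e^{-\gamma R/8}\le\tfrac14e^{-g}.$$
The inequality holds because $\Lambda\ge1/\theta$ and $R/\Lambda$ are large. Separated pairs therefore keep an angle of at least $e^{-g}/2$, and (G2) gives (7). Since $r_i\ge\gamma\Lambda/2$, (G3) and (7) give
$$\langle\mathbf e_i,\mathbf n_{ij}\rangle\ge1-3g/r_i\ge1-6\alpha\quad\text{for separated pairs.}\tag{8}$$

*Drifts.* Let $k_*\le l\le k$. If $r_i\ge2$, then (G3) and $\mathbb E_l\|\mathbf v_i\|^2=\mathcal O(a\zeta_l)$ show that the expected change of $r_i$ is
$$\mathbb E_l\Delta r_i=\frac{\eta_l}n\sum_{j\ne i}\omega_{ij}(T_{ij}-d_{ij})\langle\mathbf e_i,\mathbf n_{ij}\rangle+\mathcal O(a\zeta_l).\tag{9}$$
Let $i$ be good. All residuals and norms are $\mathcal O(R)$, so by regularity, replacing $\omega_{ij}$ by one costs $\mathcal O(\alpha\zeta_l)$. At most $5\alpha n$ indices $j$, including $i$, are not separated from $i$. For the others, (7) and (8) turn the summand into $T_{ij}-r_i-r_j+\mathcal O(\alpha R)$. Hence
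$$\mathbb E_l\Delta r_i=\eta_l(\bar T_i-r_i-\bar r)+\mathcal O(\alpha\zeta_l).\tag{10}$$
For a node that is not good, (10) holds with error $\mathcal O(\zeta_l)$, since both sides are of that size. Averaging gives
$$\mathbb E_l\Delta\bar r=\eta_l(\bar T-2\bar r)+\mathcal O(\alpha\zeta_l).\tag{11}$$

These formulas yield three barriers.

- Suppose $r_i\ge(10B-1)R$. By (G3), the radial component of $(T_{ij}-d_{ij})\mathbf n_{ij}=T_{ij}\mathbf n_{ij}+\operatorname{Log}_{\mathbf x_i}\mathbf x_j$ is at most $2R-(10BR-r_j)$. Using $\omega_{ij}\ge1$, (I1) and $\bar r\le R$, the drift (9) is at most $(2B-10B+2)\zeta_l+\mathcal O(a\zeta_l)\le-\theta\zeta_l$.
- Suppose $\bar r\ge\bar T/2+\gamma R/16$. By (11), its drift is at most $-\gamma\zeta_l/8+\mathcal O(\alpha\zeta_l)\le-\theta\zeta_l$.
- Suppose $i$ is good and $r_i\le\gamma R/5$. By (10), (I2) and $L_i\ge\gamma R$, its drift is at least $(1-\frac18-\frac15)\gamma\zeta_l-\mathcal O(\alpha\zeta_l)\ge\frac35\gamma\zeta_l$.

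*Induction step.* Suppose one of these quantities crosses its barrier. The crossing update overshoots by at most one. Apply Lemma B.1(a) from the last crossing onwards, averaged over the nodes in the case of $\bar r$. The drift cancels the term $\theta(t_{k'}-t_k)$, so the overshoot at step $k+1$ is at most $1+\theta R/8$.

This proves (I1) and (I2). It also proves (I3) for every good node whose norm has exceeded $\gamma R/5$ at some step between $k_*$ and $k$. For any other good node, the third barrier has applied throughout. Steadiness bounds its deviation on $[k_*,k+1)$ by $4\theta t_{k+1}$, so at step $k+1$,
$$r_i\ge\tfrac34\gamma\Lambda+\tfrac35\gamma(t_{k+1}-\Lambda)-4\theta t_{k+1}\ge\gamma t_{k+1}/2.\qquad∎$$

**Completing the proof.** Before step $k_*$, the mean norm is at most $1+2B\Lambda\le CK/200$. This is the first alternative of part 2. By Markov's inequality, 99% of the pairs then have $r_i+r_j\le CK$, which gives part 1.

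Now let $k_*\le k\le k_{\max}$. All but an $\mathcal O(\alpha)$ fraction of the pairs are separated, so (7) gives part 1. At most $4\alpha n$ matched pairs are not separated, so at least one is separated. It has $T_{ij}\le2\tau$ and $d_{ij}\ge2f_k-3g\ge f_k$.

The ends of the fixed longest path are steady. Their norms are thus at most $\min(1+40B^2t_k,10BR)\le82B^2f_k/\gamma$. Comparing these two pairs, the distortion is at least
$$\frac{f_k}{2\tau}\Big/\frac{164B^2f_k}{\gamma R}=\frac{\gamma}{328B^2}\cdot\frac R\tau.\qquad∎$$

### B.2 Proof of Corollary 3.3

For the path, $\bar T_i\ge\tau(n^2-1)/(4n)$ and $\bar T=\tau(n^2-1)/(3n)$. Hence $L_i\ge R/12$ for every node, where $R=\tau h$.

For the $m$-ary tree, $R=2\tau h$. Let node $i$ have depth $h_i$, and let $j$ be a uniformly random node. For an integer $l\ge0$, the probability that $j$ has depth at most $h-l$ is at most $m^{-l}$. So is the probability that $i$ and $j$ share an ancestor at depth $l$. Therefore
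$$T_{ij}=\tau(h_i+h-Y),\qquad Y\ge0,\qquad\Pr(Y\ge3l)\le2^{1-l}.$$
We always have $\omega_{ij}\le(2h)^p$, and $\omega_{ij}\le4^p$ when $Y\le h/2$. So $\frac1n\sum_{j\neq i}\omega_{ij}\le4^p+1$ for large $h$.

All but an $o(1)$ fraction of the nodes have $h_i\ge h-\sqrt h$. For these nodes, $T_{ij}=(1-o(1))R$ for all but a $2^{-\Omega(\sqrt h)}$ fraction of $j$. It follows that $\frac1n\sum_{j\neq i}(\omega_{ij}-1)=o(1)$ and $L_i\ge\bar T_i-R/2\ge R/3$.

In both cases $\ln n/R$ is bounded in terms of $m$ and $\tau_0$. Theorem 3.2 thus applies with a fixed $B$, with $\gamma=1/12$ for the path and $\gamma=1/3$ for the $m$-ary tree.

Finally, fix $D$ and suppose that the mean norm is at most $CK$. Half of the points then lie in the ball of radius $2CK$, which is bi-Lipschitz to a Euclidean ball with a constant independent of $h$. By packing, the ratio of their largest to their smallest distance is $\Omega(m^{h/D})$. In the tree this ratio is at most $2h$. So the distortion exceeds $h$ for large $h$. ∎

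### B.3 Proof of Proposition 4.1

A skipped update has $\mu=0$, and cannot occur under the hypotheses of part 3. Otherwise write $z=z_{ij}$. By (4),
$$\nabla_{\mathbf w_i}\ell_{ij}=-\nabla_{\mathbf w_j}\ell_{ij}=\frac{2(z-1)}{z\rho^2}(\mathbf w_i-\mathbf w_j),\qquad\mu=(z-1)\min\Big(\frac{2\delta^2}{z\rho^2},\ \frac z{4(z^2-z_0^2)}\Big).$$

If $z>1$, then $z_0\le1$ gives $0\le\mu\le z/(4(z+1))\le1/4$. If $z<1$, bound the minimum in (3) by the geometric mean. The update then has norm at most $\delta\sqrt{\ell_{ij}}\le\delta$. This proves part 1.

Part 2 follows from $s\le z\rho$ and $|z-1|\le\max(1,s/\rho)$.

In part 3 we have $z\ge2$. The two candidates for $\mu$ are then at least $1$ and at least $(z-1)/(4z)\ge1/8$. ∎

### B.4 Proof of Theorem 4.2

Let $S_v$ consist of $v$ and its descendants, and let $v^-$ be the parent of $v$. The bound on the edge lengths gives $\lambda_v\le\lambda_{v^-}/P^6$, and $\lambda_u/2\le\rho\le\lambda_u$ in (4). Let $\Delta_v$ be the diameter and $\bar{\mathbf w}_v$ the centroid of the weights of $S_v$. Let $k_v$ be the first round with $\delta_k\le\lambda_v$. Note that $M\le7n^2$.

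Call $v$ *cohesive* if $\Delta_v\le P\lambda_v$ at all times from the start of round $k_v$. An update is *internal* to $S_v$ if both of its nodes lie in $S_v$, and *external* if exactly one does.

The lowest common ancestor $u$ of an external pair is a proper ancestor of $v$. Suppose that no proper ancestor of $v$ has violated cohesion so far. Then, in any round $k\ge k_{v^-}$, Proposition 4.1(2) shows that an external update moves each of its two points by at most
$$8P\delta_k^2/\lambda_u\le8P\delta_k^2/\lambda_{v^-}.\tag{12}$$

**Lemma B.4.** *All nodes are cohesive, except with probability $173n^3/P$.*

*Proof.* An internal update with $0\le\mu\le1/4$ stays in the convex hull, so it does not increase $\Delta_v$. Every other internal update, and the noise, moves each point by at most $\delta_k$. The root has no external updates, so always
$$\Delta_0\le2(M+1)\sum_k\delta_k\le4(M+1)/P\le1/2.\tag{13}$$
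Thus the root is cohesive. It suffices to bound by $173n^2/P$ the probability that a given $v\neq 0$ is not cohesive although all its proper ancestors are.

Let $k'$ be the first round with $\delta_k\le\lambda_{v^-}/(8P)$. Then $\delta_{k'}>\lambda_{v^-}/(16P)$, and so $2^{k_v-k'}\ge P^3$. From round $k'$ on, the bound (12) is at most $\delta_k$.

Put $U=(\sum_{i\in S_v}\|\mathbf w_i-\bar{\mathbf w}_v\|^2)^{1/2}$. It is $1$-Lipschitz in the weights, and $\Delta_v\le\sqrt2\,U$. We redefine $U$ to be zero from the first time that a proper ancestor of $v$ violates cohesion. Before that time, consider an update in a round $k'\le k<k_v$. Internal pairs then have $\rho\le\lambda_v<\delta_k$.

- An internal update with $s\ge2\delta_k$ lowers $U^2$ by $2\mu(1-\mu)s^2\ge s^2/5$, by Proposition 4.1(3). So it lowers $U$ by at least $s^2/(10U)$.
- An internal update with $s<2\delta_k$ raises $U$ by at most $\delta_k$, by Proposition 4.1(1). In this case $s^2/(10U)\le\delta_k$, since $s\le\sqrt2\,U$. We read this ratio as zero when $U=0$.
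- Any other update raises $U$ by at most $\delta_k$.

The set $E$ contains the pairs $\{v,j\}$ for all descendants $j$ of $v$, and $\sum_{j\in S_v}\|\mathbf w_j-\mathbf w_v\|^2\ge U^2$. Hence the expected value of $U$ after one update is at most
$$\Big(1-\frac1{10|E|}\Big)U+2\delta_k .$$

Let $U_k$ be the value at the start of round $k$. Since $e^{-1.4}<1/4$ and the noise adds at most $\sqrt n\,\delta_k$,
$$\mathbb EU_{k+1}\le\tfrac14\mathbb EU_k+15n^2\delta_k,\qquad\text{that is,}\qquad\frac{\mathbb EU_{k+1}}{\delta_{k+1}}\le\frac12\cdot\frac{\mathbb EU_k}{\delta_k}+30n^2 .$$
At the start, $U_{k'}\le\sqrt nP\lambda_{v^-}\le P^3\delta_{k'}$. It follows that $\mathbb EU_{k_v}\le61n^2\lambda_v$.

By Markov's inequality, $\sqrt2\,U_{k_v}\le P\lambda_v/2$, except with probability $173n^2/P$. If this holds and all proper ancestors are cohesive, then $\Delta_v\le P\lambda_v/2$ at the start of round $k_v$. As in (13), it later grows by at most $4(M+1)\lambda_v\le P\lambda_v/2$. So $v$ is cohesive. ∎

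**Lemma B.5.** *Except with probability $2n^3/P$, the following holds. If all nodes are cohesive, then at the end any two siblings $v,v'$ with parent $u$ satisfy $\|\bar{\mathbf w}_v-\bar{\mathbf w}_{v'}\|\ge\lambda_u/P^4$.*

*Proof.* Let $k$ be the first round with $\delta_k\le\lambda_u/P^3$. Then $k_u\le k\le k_v$ and $\delta_k>\lambda_u/(2P^3)$. Internal updates do not move a centroid. If all nodes are cohesive, then by (12) the external updates from round $k$ on move each of the two centroids by a total of at most
$$\sum_{l\ge k}8MP\delta_l^2/\lambda_u\le11M\delta_k/P^2\le\delta_k/(2P).$$

Let $\mathbf Z$ be the value of $\bar{\mathbf w}_v-\bar{\mathbf w}_{v'}$ at the start of round $k$, plus all the noise added to this difference in rounds $l\ge k$. Under cohesion, the final difference is within $\delta_k/P$ of $\mathbf Z$.

The vector $\mathbf Z$ is the sum of $\delta_k\boldsymbol\xi_{v,k}/|S_v|$ and a vector independent of it. Hence
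$$\Pr(\|\mathbf Z\|\le3\delta_k/P)\le(3n/P)^q\le3n/P .$$
Outside this event, the final difference has norm at least $2\delta_k/P\ge\lambda_u/P^4$. A union bound over at most $n^2/2$ sibling pairs finishes the proof. ∎

**Completing the proof.** Both lemmas hold with probability at least $1-175n^3/P\ge1-\beta$. Take any pair $i\ne j$ with lowest common ancestor $u$. By (4) and cohesion,
$$z_{ij}\le1+s/\rho\le1+2P.$$

For the lower bound, first suppose that $u$ is $i$ or $j$. Then $z_{ij}\ge z_0=1$. Otherwise $i\in S_v$ and $j\in S_{v'}$ for two different children of $u$. By cohesion, $\mathbf w_i$ and $\mathbf w_j$ lie within $\lambda_u/P^5$ of the respective centroids. Lemma B.5 gives $s\ge\lambda_u/(2P^4)$, and so $z_{ij}\ge1/(2P^4)$.

The derivative of $x\mapsto\ln\sinh(x/2)$ is at least $1/2$. Therefore
$$|d_{ij}-T_{ij}|\le2|\ln z_{ij}|\le2\ln(2P^4)\le9\ln P .$$

Step 2 makes $\lceil R\rceil$ passes over the root pairs, and Step 4 takes $14(\lceil R/\ln2\rceil+1)$ epochs. The bound on the updates follows from the clipping, Proposition 4.1(1) and (13).

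Finally, if $\tau=27\ln P/\varepsilon$, then $R\le2\tau h$ and every ratio $d_{ij}/T_{ij}$ lies in $[1-\varepsilon/3,\,1+\varepsilon/3]$. The distortion is therefore at most $1+\varepsilon$. ∎
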